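# One Ranker for Every Click Model: Near-Minimax Regret without Knowing How Users Browse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning to rank with $L$ items, $K$ positions and $T$ rounds, when the learner does not know the click model. We ask how much this costs compared with the best algorithm designed for the true model. The cost is only polylogarithmic throughout a nonparametric class that contains the cascade model, the position-based models, and users with arbitrary random limits on browsing depth and number of clicks.

For $L\ge 8K$, the minimax regret of each model in the class is
$$\tilde\Theta\big(\min\{VT,\ \sqrt{LVT}\}\big),$$
where $V$ is the expected number of clicks on a list of maximally attractive items. The lower bound holds for learners that know the model and see which positions are examined. The upper bound is attained for all models at once by one polynomial-time algorithm, Source-Certified Ordering with Uncertain cuTs (SCOUT). In the cascade model, SCOUT has regret $\tilde O(\sqrt{LT})$, whereas the guarantee of the model-agnostic algorithm TopRank is $\tilde O(\sqrt{K^3LT})$. The analysis treats groups of positions as data sources of unknown quality and shows that the learner pays only for the noise of the optimal list.

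## 1 Introduction

A ranking system repeatedly shows a short list and learns from the resulting clicks. An item may go unclicked because it is unattractive or because the user never looked at it. A *click model* specifies which positions are looked at. Some users stop at their first click, some read to a fixed depth, and real populations mix such behaviors. The designer seldom knows which description is right.

**Related Work.** Specialized algorithms exist for the cascade model (Kveton et al., 2015), the dependent click model (Katariya et al., 2016) and the position-based model, or PBM (Lagrée et al., 2016; Komiyama et al., 2017). Vial et al. (2022) proved that the cascade model has minimax regret $\tilde\Theta(\sqrt{LT})$, and identified small click variances as the reason that $K$ disappears. For the PBM with unknown position bias, Chen et al. (2022) obtain $O(K\sqrt{LT})$. Their matching lower bound concerns an adversarial version of that model.

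Zoghi et al. (2017) introduced algorithms that work in several click models at once. Lattimore et al. (2018) weakened their assumptions and proposed TopRank. They proved an $\Omega(\sqrt{KLT})$ lower bound in the document-based model, and left open both the gap to their upper bound and the question of what makes a ranking problem hard. Table 1 summarizes these guarantees.

| Algorithm | Setting | Regret, up to logarithms |
|---|---|---|
| CascadeKL-UCB (Vial et al., 2022) | Cascade only | $\sqrt{LT}$ |
| FTRL-PBM (Chen et al., 2022) | PBM, unknown bias | $K\sqrt{LT}$ |
| RecurRank (Li et al., 2019), one feature per item | Unknown factored model | $K\sqrt{LT}$ |
| TopRank (Lattimore et al., 2018) | Unknown model | $\sqrt{K^3LT}$ |
| **SCOUT** | Unknown regular model | $\sqrt{VLT}$, optimal **within each model** |

*Table 1: Gap-free regret bounds. Always $V\le K$, and $V\le1$ in the cascade model.*

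**Baselines.** One option is to guess the model and run its specialized algorithm. In the experiments of Lattimore et al. (2018), CascadeKL-UCB beats TopRank on cascade users but has linear regret on some PBM instances.

The other option is a generic algorithm with a guarantee for the hardest model. Even an optimal guarantee of that kind is at least of order $\sqrt{KLT}$. This is a factor $\sqrt K$ too large for cascade users, so a worst-case analysis of the whole class cannot tell us what generality costs.

**Unresolved Questions.**

- **(Q1)** What is the minimax regret of a given click model, as a function of the model?
- **(Q2)** Can one algorithm attain it for every model, without being told which one is in force?

**Overview.** We answer both questions up to logarithmic factors. The starting point is the work of Anand, Luo and Saha (2026) on bandits observed through sources with unknown, unequal noise. There, one good source suffices. Their analysis separates the noise an oracle would face from the excess noise, accounts for the excess separately, and closes with a self-bounding inequality.

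We apply this plan to ranking. The sources are groups of positions, and any one of them may certify that one item beats another. The oracle's noise is that of the optimal list. The excess noise comes from items that receive *more* clicks than the optimal list gets in the same positions. Every such surplus is offset by a deficit elsewhere, so it can be absorbed into the quantity being bounded.

Shuffling within blocks and maintaining a partial order are ideas from BatchRank (Zoghi et al., 2017) and TopRank. Approximate partitions that are repaired later are familiar from sorting networks (Ajtai et al., 1983), and entropy potentials from sorting under partial information (Kahn and Kim, 1995). Our proofs do not invoke theorems from these papers.

**Problem Statement (Informal).** Each item has an unknown attractiveness, and users examine positions by an unknown rule. The learner wants nearly as many clicks as the best list receives. We compare its regret with that of a learner that knows the rule.

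**Our contributions.**

1. **Algorithm design.** SCOUT maintains approximate cuts of the unknown order and repairs them at small amortized cost (Section 4).
2. **Upper bound.** Its regret is governed by the click probabilities of the optimal list, with no additive burn-in term (Theorem 5.1).
3. **Lower bound for every model.** A single argument gives a nearly matching bound for each regular click model (Theorem 5.2).
4. **The price of not knowing the model.** It is polylogarithmic at every horizon (Corollary 5.3).

## 2 Problem Setting

**Useful Notation.** Let $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\Lambda=1+\ln L$. The letters $q$ and $h$ range over the powers of two in $[L]$. There are at most $\min\{L,2\Lambda\}$ of these.

A ranking is a permutation $\pi$ of $[L]$, where $\pi(k)$ is the item in position $k$. In round $t$ the learner chooses $\pi_t$ and observes which positions are clicked. Given $\pi_t$ and the past, position $k$ is clicked with probability $v(\pi_t,k)$, which is zero for $k>K$. Clicks within a round may be dependent.

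For the analysis only, we label the items from best to worst. Let $v_k^*=v(\mathrm{id},k)$, and let $\pi^{ij}$ be $\pi$ with items $i$ and $j$ exchanged.

**Assumption 1.** For all $\pi$ and $k$:

- **(A1)** If $\pi(k)=i$ and $i<j$, then $v(\pi,k)\ge v(\pi^{ij},k)$.
- **(A2)** If $\pi(k)=k$, then $v(\pi,k)\ge v_k^*$.
- **(A3)** $\sum_k v(\pi,k)\le\sum_k v_k^*$.

These conditions follow from Assumptions 1–4 of Lattimore et al. (2018). Together, (A1) and (A2) give
$$\pi(k)\le k\quad\Longrightarrow\quad v(\pi,k)\ge v_k^*. \tag{1}$$
The regret is
$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\sum_{k=1}^K\big(v_k^*-v(\pi_t,k)\big).$$

**Click Models.** A *click model* $\mathcal M$ is an examination rule of the following kind. In each round the user draws a fresh random seed $\omega$. Whether position $k\le K$ is examined is a function of $k$, $\omega$ and the clicks at earlier positions. An examined item $i$ is clicked with probability $\alpha_i$, by an independent coin toss.

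We call $\mathcal M$ **regular** if, for every $1\ge\alpha_1\ge\dots\ge\alpha_L\ge0$, the induced $v$ satisfies Assumption 1 and $v_1^*\ge\dots\ge v_K^*$.

Fix a cap $\bar p\in(0,1]$ on attractiveness. The **capacity** $V=V(\mathcal M,\bar p)$ is the expected number of clicks on a list whose items all have attractiveness $\bar p$. The minimax regret of the model is
$$\mathfrak R_T(\mathcal M,\bar p)=\inf_{\text{learner}}\ \sup_{\alpha\in[0,\bar p]^L}\mathrm{Reg}_T,$$
where the learner may depend on $\mathcal M$ and $\bar p$.

A *patience model* draws a pair $(J,N)$ from an arbitrary joint law. The user reads from the top and leaves after position $J\le K$ or after $N$ clicks, whichever comes first. Appendix A verifies that these models and the others in Table 2 are regular.

| Model | Capacity $V$ |
|---|---|
| Cascade | $1-(1-\bar p)^K$ |
| Document-based | $K\bar p$ |
| PBM with bias $\chi_1\ge\dots\ge\chi_K$ | $\bar p\sum_k\chi_k$ |
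| Dependent clicks, common stopping probability $\tau>0$ | $\big(1-(1-\tau\bar p)^K\big)/\tau$ |
| Patience model | $\mathbb E\min\{N,\mathrm{Bin}(J,\bar p)\}$ |

*Table 2: Some regular click models.*

**Impact of the Click Model on Regret.** The model determines both the cost of a misplaced item and the noise with which the mistake is seen. That noise can depend on the rest of the list, so it changes as the learner reorders items.

## 3 Warm-Up: Estimation and Concentration

**Blocks and Sources.** In each round SCOUT holds an ordered partition of the items into *blocks*. It lays the blocks out in order and shuffles each one uniformly and independently. If a block occupies positions $s+1,\dots,s+n$, its *source* $q$ is
$$I^q=\{k:\ s+q\le k<s+2q,\ \ k\le s+n\}.$$
The sources partition the block's positions.

**Parameter Estimation.** Let $Y_t^q(i)$ indicate that item $i$ is clicked in round $t$ at a position in source $q$ of its block. Let $c_t^q(i)$ be its conditional mean given the rounds before $t$. For an interval $\mathcal T$ of rounds, put
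$$X^q_{\mathcal T}(i)=\sum_{t\in\mathcal T}Y_t^q(i),\qquad M^q_{\mathcal T}(i)=\sum_{t\in\mathcal T}c_t^q(i).$$

**Lemma 3.1 (Every Source Respects the Order).** If items $i<j$ share a block in round $t$, then $c_t^q(i)\ge c_t^q(j)$ for all $q$.

**Lemma 3.2 (Square-Root Concentration).** Let $\lambda=\sqrt{\ln(4L^2T^4)}$. There is an event $\mathcal G$ of probability at least $1-1/T$ on which
$$\Big|\sqrt{X^q_{\mathcal T}(i)}-\sqrt{M^q_{\mathcal T}(i)}\Big|\le\lambda\qquad\text{for all }i,\ q,\ \mathcal T.$$

Both proofs are in Appendix B.

**Confidence Test.** SCOUT records $i\prec j$ when
$$\sqrt{X^q_{\mathcal T}(i)}-\sqrt{X^q_{\mathcal T}(j)}>2\lambda \tag{2}$$
for some source $q$ and some interval $\mathcal T$ throughout which $i$ and $j$ shared a block. The two lemmas immediately give the following.

**Corollary 3.3.** On $\mathcal G$, every recorded relation is correct. Moreover, suppose two items share a block throughout $\mathcal T$ and their values of $\sqrt{M^q_{\mathcal T}}$ differ by more than $4\lambda$ for some $q$. Then their order is recorded by the end of $\mathcal T$.

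## 4 Main Algorithm: Source-Certified Ordering with Uncertain cuTs (SCOUT)

A block can contain items of very different quality and yet have no detectable gap between consecutive items. SCOUT therefore allows cuts that are only approximately correct, and keeps track of their uncertainty.

**Certified Cuts.** A total order is *consistent* if it extends $\prec$. A *cut* is a triple $(B,a,b)$ with $B\subseteq[L]$ and real numbers $a\le|B|\le b$. Its *location* is $|B|$ and its *width* is $b-a$. It is *certified* if every consistent order satisfies
$$\mathrm{rank}(i)\le b\ \ \text{for } i\in B,\qquad \mathrm{rank}(j)\ge a+1\ \ \text{for } j\notin B. \tag{3}$$
For nonempty proper $B$, condition (3) already implies $a\le|B|\le b$. A certified cut remains certified as $\prec$ grows.

SCOUT keeps a chain of certified cuts with strictly nested sets. The chain runs between two fixed end cuts, $(\emptyset,0,0)$ and $([L],L,L)$. The blocks are the differences of consecutive sets. Thus a block $B'\setminus B$ has an *upper* cut $(B,a,b)$ and a *lower* cut $(B',a',b')$.

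The chain is *balanced* if the width of each cut is at most $1/16$ of the size of each adjacent block.

**Moves.** Let $\eta=1/(600\Lambda)$. Each move has a *size* and a *location*.

- **Merge.** Delete a cut of width $w$ whose smaller adjacent block has $\mu<16w$ items. The size is $\mu+w$, and the location is that of the deleted cut.
- **Split.** Take a block between $(B,a,b)$ and $(B',a',b')$, and a nonempty proper subset $S$ of it. Let $x=|B\cup S|$, and let $\mu$ be the size of the smaller of the two parts. Insert $(B\cup S,\ x-\eta\mu,\ x+\eta\mu)$, provided it is certified and $b\le x\le a'$. The size is $\mu$ and the location is $x$.
- **Shift.** Take an interior cut $(B,a,b)$ and a nonempty proper subset $S$ of an adjacent block, with $m=|S|$. Replace the cut by
$$\big(B\cup S,\ a+(1-\eta)m,\ b+\eta m\big)\quad\text{or}\quad\big(B\setminus S,\ a-\eta m,\ b-(1-\eta)m\big),$$
according as $S$ lies below or above it, provided the new cut is certified. The size is $m$ and the location is $|B|$.

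**Algorithm 1: REBALANCE**

1. If a merge is available, perform one and restart.
2. Otherwise, if a split or shift is available, perform one and restart.
3. Otherwise, stop.

**Algorithm 2: SCOUT**

1. **Input:** $L$ and $T$. Start with one block and the empty relation.
2. For $t=1,\dots,T$:
   - Shuffle each block, show the ranking and observe the clicks.
   - Record every relation that passes test (2), skipping any that would create a cycle.
   - Run REBALANCE.

**Main Ideas of SCOUT.** Balance ensures that every block contains items good enough for its positions. Evidence far from the existing cuts produces a split. Evidence close to an uncertain cut produces a shift, which reduces that cut's width by $(1-2\eta)m$ in either direction. A cut therefore cannot move back and forth without making progress.

**Theorem 4.1 (Movement Budget of REBALANCE).** Over the entire run,
$$\sum_{\text{moves}}\frac{\text{size}}{\text{location}}\le6\Lambda^2 .$$
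In particular, there are at most $6L\Lambda^2$ moves, and SCOUT runs in time polynomial in $L$ and $T$.

The proof is in Appendix C.

## 5 Regret Analysis of SCOUT

We first bound the regret on each instance. We then show that the bound is nearly tight within each regular model.

**Theorem 5.1 (Regret of SCOUT).** Let $v$ satisfy Assumption 1, and let $W=\max_k k\,v_k^*$. For an absolute constant $C$,
$$\mathrm{Reg}_T\le C\lambda\Lambda^5\sqrt{WLT}.$$

*Proof Sketch.* In each source, compare every item's click rate with the rate that the optimal list sets for those positions. The regret is the total deficit minus the total surplus.

Deficits are bounded by gaps between quantiles of a block. We divide time into epochs during which the block changes little at the relevant scale. Within an epoch, the cumulative gap cannot greatly exceed the noise, because otherwise a split or shift would be available. Theorem 4.1 bounds the number of epochs, with weight about $1/k$ for position $k$. This weight matches the bound $v_k^*\le W/k$.

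The noise has an oracle part, set by $v^*$, and an excess part, set by the surplus. By (A3) the total surplus is at most the total deficit, so the excess part can be moved to the left side. Appendix D gives the full proof. ∎

**Theorem 5.2 (Lower Bound for Every Model).** Let $\mathcal M$ be regular and $L\ge8K$. For all $\bar p$ and $T$,
$$\mathfrak R_T(\mathcal M,\bar p)\ge\frac{\min\{VT,\sqrt{LVT}\}}{2048\,\log_2^2(2K)} .$$
This holds even if the learner observes $\omega$ after each round, and hence sees all examinations.

The proof is in Appendix E.

**Corollary 5.3 (Main Result: Simultaneous Minimax Optimality).** Let $L\ge8K$. For every regular $\mathcal M$, every $\bar p$ and every $T$,
$$\mathfrak R_T(\mathcal M,\bar p)=\tilde\Theta\big(\min\{VT,\sqrt{LVT}\}\big).$$
Moreover, for an absolute constant $C'$,
$$\sup_{\alpha\in[0,\bar p]^L}\mathrm{Reg}_T(\text{SCOUT})\le C'\lambda\Lambda^5\log_2^2(2K)\cdot\mathfrak R_T(\mathcal M,\bar p).$$

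*Proof.* No list receives more than $V$ expected clicks, by Step 1 of Appendix E. Hence the regret is at most $VT$. Since $v_k^*$ is nonincreasing, $W\le\sum_kv_k^*\le V$. Now combine Theorems 5.1 and 5.2. ∎

**Remark 5.4 (Implications).** Take $\bar p=1$, $L\ge 8K$ and $T\ge L/V$.

1. **Cascade model.** SCOUT attains the $\tilde O(\sqrt{LT})$ rate of Vial et al. (2022) without assuming that users cascade.
2. **Position-based model.** For every bias vector, the minimax regret is $\tilde\Theta\big(\sqrt{LT\sum_k\chi_k}\big)$, whether or not the bias is known.
3. **Mixed populations.** In a patience model the rate is $\tilde\Theta\big(\sqrt{LT\,\mathbb E\min\{N,J\}}\big)$. The law of $(J,N)$ does not have to be estimated.

**Remark 5.5 (Comparison to Baselines).** Up to logarithms, the bound improves on that of TopRank by a factor $K^{3/2}/\sqrt V$, and on the $K\sqrt{LT}$ bounds by $K/\sqrt V$. Theorem 5.1 itself needs neither an examination rule nor monotone $v_k^*$. Its weakest case, $W\le K$, matches the lower bound of Lattimore et al. (2018) for their whole class, up to logarithms.

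## 6 Discussion

Up to logarithmic factors, a regular click model affects minimax regret only through its capacity, and the learner does not need to know the model. The result concerns rates. Our constants and logarithmic powers are large, and we make no claim about empirical performance.

**Future Scope.** It remains to determine the exact logarithmic price of adaptation. The range $K\le L<8K$ needs a finer answer, since the cascade model has zero regret at $L=K$. Models in which sorting by attractiveness is not optimal, such as some with position-dependent stopping probabilities, are outside Assumption 1.

---

# Supplementary Material

## A Regularity of the Examples

In a patience model, let $x_k$ be the attractiveness of the item in position $k$. Let $\xi_k\sim\mathrm{Ber}(x_k)$ be independent of one another and of $(J,N)$. Position $k$ is clicked with probability $x_k\chi_k$, where
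$$\chi_k=\Pr(J\ge k,\ \xi_1+\dots+\xi_{k-1}<N).$$
This is a symmetric, nonincreasing function of $x_1,\dots,x_{k-1}$. It is also nonincreasing in $k$, so $v_k^*$ is nonincreasing.

Exchanging the item in position $k$ with a worse one cannot raise $x_k$ and cannot lower an earlier coordinate. This gives (A1). Placing the best $k-1$ items first minimizes $\chi_k$, which gives (A2).

The expected number of clicks is $\mathbb E\min\{N,\xi_1+\dots+\xi_J\}$. The sorted list maximizes this for each value of $(J,N)$, which gives (A3).

The cascade, document-based and dependent click models have $J=K$, with $N=1$, $N=\infty$ and $N$ geometric, respectively. A PBM has the same $v$ as the patience model with $N=\infty$ and $\Pr(J\ge k)=\chi_k$. Regularity and capacity depend only on $v$. ∎

## B Proofs Related to Estimation

### B.1 Proof of Lemma 3.1

Given the past, $\pi_t$ and $\pi_t^{ij}$ have the same law. Taking conditional expectations and using (A1),
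$$c_t^q(i)=\sum_{k\in I^q}\mathbb E\big[\mathbf 1\{\pi_t(k)=i\}\,v(\pi_t,k)\big]\ge\sum_{k\in I^q}\mathbb E\big[\mathbf 1\{\pi_t^{ij}(k)=j\}\,v(\pi_t^{ij},k)\big]=c_t^q(j).\qquad∎$$

### B.2 Proof of Lemma 3.2

Fix $i,q,\mathcal T$ and omit them from the notation. For every real $\theta$,
$$\mathbb E[e^{\theta Y_t}\mid\text{past}]\le \exp\big((e^\theta-1)c_t\big),$$
so $\mathbb E\exp(\theta X-(e^\theta-1)M)\le1$.

Fix an integer $x\ge1$ and consider the event $\{X=x,\ \sqrt M>\sqrt x+\lambda\}$. Put $y=(\sqrt x+\lambda)^2$ and $e^\theta=\sqrt{x/y}$. Since $\ln u\ge1-1/u$, on this event
$$\theta X-(e^\theta-1)M\ge x\ln\sqrt{x/y}-\sqrt{xy}+y\ge(\sqrt x-\sqrt y)^2=\lambda^2 .$$
The event therefore has probability at most $e^{-\lambda^2}$. For $x=0$, let $\theta\to-\infty$.

The event $\{X=x,\ \sqrt M<\sqrt x-\lambda\}$ is empty unless $\sqrt x>\lambda$. In that case the same calculation applies with $y=(\sqrt x-\lambda)^2$.

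A union bound over at most $2(T+1)L^2T^2\le4L^2T^3$ events finishes the proof. ∎

## C Proofs Related to REBALANCE

We prove Theorem 4.1. Let $d(k)$ count the positions from $k$ to the end of its block, inclusive. Define
$$H=\sum_{k=1}^L\frac1k\ln\min\{2k,d(k)\},\qquad \Phi=H+48\Lambda\sum_{\text{interior cuts}}\frac{\text{width}}{\text{location}} .$$
Always $\Phi\ge0$, and initially $\Phi\le\Lambda^2$. It suffices to show that each move lowers $\Phi$ by at least $\text{size}/(6\cdot\text{location})$.

**Effect of one cut on $H$.** Suppose a cut at location $x$ divides a block into an upper part of size $m$ and a lower part of size $m'$. Put $\mu=\min\{m,m'\}$. We claim that
$$\frac{\mu}{3x}\le H_{\text{without cut}}-H_{\text{with cut}}\le\frac{3\mu\ln L}{x}. \tag{4}$$
Only the positions $k=x+1-l$ with $l\in[m]$ are affected. Each contributes
$$\frac1k\ln\frac{\min\{2k,\ l+m'\}}{\min\{2k,\ l\}}\ge0 .$$
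If $l\le\lceil\mu/2\rceil$, then $l\le m'$ and $l\le k$, so the contribution is at least $(\ln2)/x$. This gives the lower bound.

A nonzero contribution requires $l<2k$, and hence $k>x/3$. So the total is at most
$$\frac3x\sum_{l=1}^m\ln\frac{l+m'}{l}=\frac3x\ln\binom{m+m'}{\mu}\le\frac{3\mu\ln L}x .$$

**Split.** By (4), the potential falls by at least $(1/3-96\Lambda\eta)\mu/x\ge\mu/(6x)$.

**Merge.** Since $\mu<16w$, the potential falls by at least $(48\Lambda-48\ln L)w/x=48w/x$. The size is at most $17w$.

**Shift.** Let the old cut have location $x$ and width $w$. No merge is available, so $w\le x/16$. The new cut's location lies between its two parameters, which forces $(1-\eta)m\le w$. In particular, $m<x$.

View the shift as inserting the new cut and then deleting the old one. By (4), $H$ rises by at most $3m\ln L/x$.

The new width is $w'=w-(1-2\eta)m\ge0$. In the two directions,
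$$\frac wx-\frac{w'}{x+m}\ge\frac{(1-2\eta)m}{x},\qquad \frac wx-\frac{w'}{x-m}=\frac{m(1-2\eta-w/x)}{x-m}.$$
Both quantities are at least $m/(2x)$. So $\Phi$ falls by at least $(24\Lambda-3\ln L)m/x\ge m/x$.

**Running time.** Every move has size at least $1$ and location at most $L$, which bounds the number of moves.

The smallest and largest consistent ranks of an item are given by its numbers of predecessors and successors in the transitive closure of $\prec$. Once the block, the type of move and $|S|$ are fixed, the parameters of the new cut are determined. Condition (3) then forces some items into the new set and others out of it. Whether a suitable $S$ exists is decided by counting. There are also only polynomially many tests (2). ∎

## D Regret Analysis: Proof of Theorem 5.1

We work on $\mathcal G$ until the final step, so the true order is consistent. In every round the chain is balanced and no move is available.

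### D.1 Deficits and Surpluses

Fix a round, a block on positions $s+1,\dots,s+n$, and a source $q$. By Lemma 3.1, listing the values $c_t^q(i)$ from the best item of the block to the worst gives $c_{(1)}\ge\dots\ge c_{(n)}$. Define
$$u=\sum_{k\in I^q}v_k^*,\qquad\beta=\frac un,\qquad c^{\rm med}=c_{(\lceil n/2\rceil)},$$
$$D^-=\sum_{l=1}^n(\beta-c_{(l)})_+,\qquad D^+=\sum_{l=1}^n(c_{(l)}-\beta)_+ .$$
All of these vanish if $q>n$.

The conditional expected regret of a round is the sum of $D^--D^+$ over its blocks and sources. It is nonnegative by (A3). Let $\mathbf D^\pm$ denote the totals over all rounds, blocks and sources. Then
$$\sum_t(\text{conditional expected regret of round }t)\le\mathbf D^-,\qquad\mathbf D^+\le\mathbf D^-. \tag{5}$$

At least half the items have click rate at least $c^{\rm med}$. This separates the noise level into an oracle part and an excess:
$$n\,c^{\rm med}\le u+2D^+. \tag{6}$$

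For $h\le n/2$, define the gaps
$$\Delta^{\uparrow h}=c_{(h)}-c^{\rm med},\qquad\Delta^{\downarrow h}=c^{\rm med}-c_{(n+1-h)} .$$
Set both to zero for $h>n/2$.

**Lemma D.1.** With $g=\lceil q/2\rceil$,
$$D^-\le n\min\{\beta,\Delta^{\uparrow g}\}+\sum_h h\min\{\beta,\Delta^{\downarrow h}\}.$$

*Proof.* We may assume $q\le n$. By balance, every item below the block has rank at least $s+15n/16+1>s+g$. Exactly $s$ items lie above the block. Hence its $g$-th best item has rank at most $s+g$.

Every position in $I^q$ is at least $s+g$, and this item occupies each of them with probability $1/n$. So (1) gives $c_{(g)}\ge\beta$.

If $n=1$, it follows that $D^-=0$. Otherwise $g\le n/2$, and
$$(\beta-c^{\rm med})_+\le\min\{\beta,\Delta^{\uparrow g}\}.$$
An item with $l\le\lceil n/2\rceil$ has deficit at most $(\beta-c^{\rm med})_+$. Any other item has deficit at most
$$(\beta-c^{\rm med})_++\min\{\beta,\ c^{\rm med}-c_{(l)}\}.$$
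Group the latter items by $h\le n+1-l<2h$. Each nonempty group has $h\le n/2$ and at most $h$ members, and each member satisfies $c_{(l)}\ge c_{(n+1-h)}$. ∎

### D.2 Epochs

We follow blocks through moves, breaking ties arbitrarily.

- After a split, the larger part *continues* the block and the smaller part is new.
- After a shift, both adjacent blocks continue.
- After a merge, the larger block continues and the smaller one ends.

A move *touches* the block it splits, or the two blocks adjacent to the cut it shifts or deletes. It *acts at* the end of the block whose cut is replaced or deleted.

Suppose a move of size $z$ replaces the upper cut $(B,a,b)$ of a continuing block by $(\tilde B,\tilde a,\tilde b)$. Then
$$|B\triangle\tilde B|\le z,\qquad\tilde b\ge b-z . \tag{7}$$
For a shift this is immediate. For a split it follows from the condition $b\le x$. For a merge, $\tilde b\ge|B|-\mu\ge b-w-\mu$. The mirror statement holds at the lower end.

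Fix a *type* $(\sigma,h)$, where $\sigma\in\{\uparrow,\downarrow\}$ denotes the upper or lower end. For each block, an **epoch** of this type opens at any round in which the block has at least $2h$ items and has no such epoch open.

Let $s+1,\dots,s+n$ be the block's positions in that round, and put $\zeta=\eta/4$. The epoch closes at the first move after which either

- the moves acting at end $\sigma$ since the opening have total size greater than $\zeta h$, or
- the moves touching the block since the opening have total size greater than $\zeta n$.

A merge that ends the block always closes its epoch. Whenever a block has at least $2h$ items in a round, it is in exactly one epoch of type $(\sigma,h)$.

We write $s_t$ and $n_t$ for the block's parameters in round $t$ of the epoch, so $|n_t-n|\le\zeta n$. The *weight* of the epoch is
$$\rho=\frac h{s+h}\ \ \text{if }\sigma=\uparrow,\qquad\rho=\frac h{s+n}\ \ \text{if }\sigma=\downarrow .$$
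In both cases $\rho\le n/(s+n)$.

**Lemma D.2.** The epochs of any one type have total weight at most $\Theta:=25\Lambda^2/\zeta$.

*Proof.* We show that the moves counted by a closed epoch, including the closing move, satisfy $\sum\text{size}/\text{location}\ge\zeta\rho/2$.

Each of these moves has location at most $s+n+\zeta n\le2(s+n)$. This proves the claim if the second condition closes the epoch, or if $\sigma=\downarrow$.

In the remaining case, a move of size $z$ at the upper end has location at most $s+h+z$. It contributes at least $\min\{z,h\}/(s+2h)$. These numerators sum to at least $\zeta h$, so the claim again holds.

A move is counted by at most two epochs of one type. By Theorem 4.1, the closed epochs have total weight at most $24\Lambda^2/\zeta$.

The other epochs belong to distinct blocks of round $T$. Each satisfies
$$\rho\le\frac{2n_T}{s_T+n_T}\le2\sum_{k=s_T+1}^{s_T+n_T}\frac1k,$$
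so together they weigh at most $2\Lambda$. ∎

### D.3 A Large Cumulative Gap Forces a Move

**Lemma D.3.** Let $\gamma=32\lambda\Lambda/\zeta$. For every epoch of type $(\sigma,h)$ and every source $q$,
$$\sum_t\Delta_t^{\sigma h}\le\gamma\sqrt{\sum_tc_t^{\rm med}}+\gamma^2,$$
where both sums run over the rounds of the epoch.

*Proof.* We give the argument for $\sigma=\uparrow$. Cuts, moves and epochs are symmetric under reversing the order, which sends $(B,a,b)$ to $([L]\setminus B,\,L-b,\,L-a)$. About click rates, we use only their monotonicity along the order and Corollary 3.3. About the median, we use only that its index from the chosen end lies in $[\lceil n_t/2\rceil,\lfloor n_t/2\rfloor+1]$. The same argument therefore covers $\sigma=\downarrow$.

Let the epoch consist of rounds $t_0,\dots,t_1$. Write $(B_t,a_t,b_t)$ and $(B_t',a_t',b_t')$ for the block's two cuts, and drop the subscript when $t=t_1$. Consistency refers to the relation in force in round $t_1$.

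**Step 1: The items that stay.** Put
$$\overline B=\bigcup_tB_t,\qquad\underline B=\bigcap_tB_t',\qquad d_0=\lfloor\zeta h\rfloor,\qquad y=s+\lceil0.9n\rceil .$$
By (7), $|\overline B\setminus B_t|\le d_0$ and $b_t\le b+\zeta h$ for every $t$. In particular, $|\overline B|\le s+d_0$. By balance,
$$a_t'\ge s+n-\zeta n-\frac{(1+\zeta)n}{16}\ge s+0.9n,$$
and similarly $b_t\le s+0.1n$. Thus $\overline B\subseteq\underline B$, and in every consistent order
$$\mathrm{rank}(i)\le b+\zeta h\ \ (i\in\overline B),\qquad\mathrm{rank}(j)\ge y+1\ \ (j\notin\underline B). \tag{8}$$

The items of $\underline B\setminus\overline B$ belong to the block throughout the epoch. List them from best to worst as $z_1,z_2,\dots$, and set
$$l_0=h-2d_0\ge1,\qquad l_*=\lfloor(1+\zeta)n/2\rfloor+1 .$$
Since $l_*-1+d_0<0.9n$, we have $l_*\le\lceil0.9n\rceil-d_0$. So $z_1,\dots,z_{l_*}$ exist and have true rank at most $y$.

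It follows that, for $l\le l_*$, the rank of $z_l$ within the block lies in $[l,l+d_0]$ in every round. Both $h$ and the median index lie in $[h-d_0,\,l_*]$. Hence both $c_{(h)}$ and $c^{\rm med}$ lie between $c_t^q(z_{l_0})$ and $c_t^q(z_{l_*})$.

Let
$$\phi_l=\Big(\sum_{t=t_0}^{t_1-1}c_t^q(z_l)\Big)^{1/2}.$$
This sequence is monotone in $l$. If $|\phi_{l_0}-\phi_{l_*}|\le\gamma/2$, then
$$\sum_t\Delta_t^{\sigma h}\le1+|\phi_{l_0}^2-\phi_{l_*}^2|\le1+\gamma\min\{\phi_{l_0},\phi_{l_*}\}+\frac{\gamma^2}4 .$$
The lemma then follows, because $\min\{\phi_{l_0},\phi_{l_*}\}^2\le\sum_tc_t^{\rm med}$.

Suppose instead that $|\phi_{l_0}-\phi_{l_*}|>\gamma/2$. We will find a move that is available in round $t_1$, which is a contradiction.

**Step 2: A nearly clean division.** Walk from $l_0$ to $l_*$ by
$$l_{i+1}=\min\{l_*,\ l_i+\lfloor\zeta l_i\rfloor+1\}.$$
This takes at most $1+\ln L/\ln(1+\zeta)\le2\Lambda/\zeta$ steps. So some step has $|\phi_{l_i}-\phi_{l_{i+1}}|>8\lambda$.

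Let $l$ be the last index in $[l_i,l_{i+1})$ for which $\phi_l$ is at least as close to $\phi_{l_i}$ as to $\phi_{l_{i+1}}$. Then
$$|\phi_l-\phi_{l_{i+1}}|>4\lambda,\qquad|\phi_{l_i}-\phi_{l+1}|>4\lambda .$$
Put $d=\lfloor\zeta l\rfloor$, so that $l-d\le l_i$ and $l+d+1\ge l_{i+1}$. By monotonicity and Corollary 3.3,
$$z_r\prec z_{r'}\quad\text{if }\ (r\le l-d\text{ and }r'>l)\ \text{ or }\ (r\le l\text{ and }r'>l+d). \tag{9}$$

Define
$$\tilde B=\overline B\cup\{z_1,\dots,z_l\},\qquad x=|\tilde B|,\qquad m=|\tilde B\setminus B|,\qquad o=\zeta\max\{h,l\}.$$
We have $(1-2\zeta)h\le l\le(1+\zeta)n/2$ and $l\le m\le l+d_0$. Consequently
$$d_0,\,d\le o\le\frac{\eta m}3,\qquad1\le m\le\frac34n_{t_1},\qquad x+d\le s+0.9n . \tag{10}$$
In particular, $\tilde B\setminus B$ is a nonempty proper subset of the current block.

**Step 3: Rank bounds.** Fix any consistent order.

*(a) Every item of $\tilde B$ has rank at most $\max\{b,x\}+o$.*

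For items of $\overline B$, use (8). Suppose some $z_r$ with $r\le l$ had rank greater than $x+d$. The first $x+d$ items lie in $\underline B$, by (8) and (10). They precede $z_r$, so by (9) they lie in $\overline B\cup\{z_{r'}:r'\le l+d\}$. This set has at most $x+d$ elements and also contains $z_r$, a contradiction.

*(b) Every $j\notin\tilde B$ has rank at least $a+m-2o+1$.*

If $j\notin\underline B$, its rank is at least $y+1\ge x+1\ge a+m+1$. Otherwise $j$ follows $z_1,\dots,z_{l-d}$, by (9). These items are outside $B$, so each has rank at least $a+1$. The rank of $j$ is therefore at least $a+1+l-d\ge a+1+m-2o$.

*(c) If $x\ge b+2o$, every $j\notin\tilde B$ has rank at least $x-d+1$.*

This is clear for $j\notin\underline B$. Otherwise, suppose $j$ is among the first $x-d$ items. These include $\overline B$, by (8) and $b+\zeta h\le x-d$. They also include $z_1,\dots,z_{l-d}$, by (9). With $j$, this makes $x-d+1$ items, a contradiction.

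**Step 4: The move.** Suppose $x\ge b+2o$. By (10), $\mu=\min\{m,\,n_{t_1}-m\}\ge m/3$, so $\eta\mu\ge o$. By (a) and (c), the cut $(\tilde B,\,x-\eta\mu,\,x+\eta\mu)$ is certified. Also $b\le x\le a'$. A split is available.

Suppose $x<b+2o$. By (a), (b) and $3o\le\eta m$, the cut $(\tilde B,\,a+(1-\eta)m,\,b+\eta m)$ is certified. The old cut is interior, since otherwise $m$ items would all have rank at most $\eta m$. A shift is available.

Both cases contradict the stopping rule of REBALANCE. ∎

### D.4 Putting It All Together

By Lemma D.1, $\mathbf D^-$ is at most a sum of contributions $\Gamma$, one for each of the following pairs:

- an epoch of type $(\uparrow,h)$ and a source $q$ with $\lceil q/2\rceil=h$;
- an epoch of type $(\downarrow,h)$ and any source $q$.

Fix such a pair. Set $\kappa=n$ in the first case and $\kappa=h$ in the second. Let $\ell$ be the number of rounds in the epoch, and put $U=\sum_tu_t$ and $E=\sum_tD_t^+$. Since $n/2\le n_t\le2n$,
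$$\Gamma\le2\kappa\min\Big\{\frac{2U}n,\ \sum_t\Delta_t^{\sigma h}\Big\}.$$
By Lemma D.3, inequality (6) and AM–GM,
$$\sum_t\Delta_t^{\sigma h}\le\gamma\sqrt{\frac{2U}n}+2\gamma\sqrt{\frac En}+\gamma^2\le\gamma\sqrt{\frac{2U}n}+21\gamma^2+\frac E{20n}.$$
We now use $\min\{2U/n,\,21\gamma^2\}\le\gamma\sqrt{42U/n}$. This is the step that removes the additive term. It gives
$$\Gamma\le\underbrace{16\gamma\,\kappa\sqrt{U/n}}_{\text{oracle noise}}+\underbrace{\frac{\kappa}{10n}\,E}_{\text{excess noise}} . \tag{11}$$

**Bounding the Excess Terms.** Fix a round, a block and a source. Its surplus $D_t^+$ appears in at most one upper pair, with coefficient $1/10$.

It also appears in at most one lower pair for each $h\le n_t$, with coefficient at most $2h/(10n_t)$. These coefficients sum to at most $4/10$.

The excess terms therefore total at most $\mathbf D^+/2$, which is at most $\mathbf D^-/2$ by (5). Rearranging,
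$$\mathbf D^-\le32\gamma\sum_{\text{pairs}}\kappa\sqrt{U/n}. \tag{12}$$

**Bounding the Oracle Terms.** Since $v_k^*\le W/k$, we have $u_t\le Wq/(s_t+q)$.

*Upper pairs.* Here $h\le q\le2h$ and $s_t\ge s-\zeta h$, so $u_t\le4W\rho$. Thus $\kappa\sqrt{U/n}\le\sqrt{4W\rho\,n\ell}$.

For fixed $h$ there are at most two choices of $q$. Also, the sum of $n\ell$ over the epochs is at most $2LT$, because the blocks of a round are disjoint. By Cauchy–Schwarz and Lemma D.2, the upper pairs contribute at most
$$2\Lambda\cdot2\sqrt{4W\Theta\cdot2LT}\le12\Lambda\sqrt{\Theta WLT}.$$

*Lower pairs.* Either $u_t=0$ or $q\le n_t$. Hence
$$u_t\le\frac{Wn_t}{s_t+n_t}\le\frac{4Wn}{s+n},$$
and $\kappa\sqrt{U/n}\le\sqrt{4W\rho\,h\ell}$.

Sum over all $h$ and all lower epochs. The weights total at most $2\Lambda\Theta$. The products $h\ell$ total at most $2LT$, because $\sum_{h\le n_t}h\le2n_t$. There are at most $2\Lambda$ sources, so the lower pairs contribute at most
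$$2\Lambda\sqrt{4W\cdot2\Lambda\Theta\cdot2LT}=8\Lambda^{3/2}\sqrt{\Theta WLT}.$$

**Total Regret.** We have $\gamma=O(\lambda\Lambda^2)$ and $\Theta=O(\Lambda^3)$. By (12), on $\mathcal G$,
$$\mathbf D^-\le640\,\gamma\Lambda^{3/2}\sqrt{\Theta WLT}=O\big(\lambda\Lambda^5\sqrt{WLT}\big).$$
The complement of $\mathcal G$ has probability at most $1/T$. Since $W\le L$, it adds at most
$$\sum_kv_k^*\le\Lambda W\le\Lambda\sqrt{WL}$$
to the expected regret. Together with (5), this proves Theorem 5.1. ∎

## E Lower Bound: Proof of Theorem 5.2

We may assume $V>0$. We first find an attractiveness level at which the model is sensitive to item quality, and then hide slightly better items at that level.

Let $x_k$ be the attractiveness in position $k$. The expected number of clicks is
$$f(x)=\sum_kx_k\,\chi_k(x_1,\dots,x_{k-1}),$$
where $\chi_k$ is the examination probability. Write $f(p)=f(p,\dots,p)$, so that $V=f(\bar p)$.

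**Step 1: Three consequences of regularity.**

1. *$f(x)\le V$ for all $x\in[0,\bar p]^K$.* Apply (A3) to an instance with $K$ items of attractiveness $\bar p$, another $K$ with attractiveness $x_1,\dots,x_K$, and the rest zero.
2. *$f(\bar p/2)\ge V/2$.* Take $K$ items of attractiveness $\bar p$ and the rest $\bar p/2$. Put item $k$ in position $k$, below $k-1$ of the weaker items. By (A2), $\chi_k(\bar p/2,\dots,\bar p/2)\ge\chi_k(\bar p,\dots,\bar p)$. Now sum over $k$.
3. *$f(p)\le V/4$ for $p\le\bar p/(4K)$.* Monotonicity of $v^*_k$ on the constant instance gives $f(p)\le Kp\chi_1$. Also $V\ge\bar p\chi_1$.

**Step 2: A sensitive level.** Let
$$\varepsilon=\frac1{32}\min\Big\{1,\sqrt{\frac L{VT}}\Big\}.$$
The sequence $(\bar p/2)e^{-i\varepsilon}$ falls to at most $\bar p/(4K)$ within $2\ln(2K)/\varepsilon$ steps. By Step 1, $f$ falls by at least $V/4$ along the way. So there are levels $p$ and $p'=pe^\varepsilon\le\bar p/2$ with
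$$f(p')-f(p)\ge\frac{V\varepsilon}{8\ln(2K)} .$$
Call an item *high* if its attractiveness is $p'$, and *low* if it is $p$.

**Step 3: A sensitive number of items.** For $0\le m\le K$, let $F(m)$ be the expected number of clicks on a list of $m$ high items followed by $K-m$ low items.

Apply (A3) to the instance with exactly $m$ high items. It shows that every list of high and low items with at most $m$ high ones earns at most $F(m)$. In particular, $F$ is nondecreasing.

Telescoping along $K,\lfloor K/2\rfloor,\dots,1,0$ gives an $m\in[K]$ with
$$G:=F(m)-F(\lfloor m/2\rfloor)\ge\frac{V\varepsilon}{8\ln(2K)\log_2(2K)} .$$

**Step 4: The learner finds few high items.** Make each item high independently with probability $\theta=m/L\le1/8$. Let $A_j$ be the fraction of rounds in which item $j$ is among the first $K$ positions. Let $C_j$ be its total number of clicks. Then $\sum_jA_j=K$, and $\sum_j\mathbb EC_j\le VT$ by Step 1.

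Reveal $\omega$ to the learner after each round. Given $\omega$ and the earlier clicks, the click on item $j$ is either identically zero or Bernoulli with mean $\alpha_j$. Moreover,
$$\mathrm{kl}(p,p')\le\frac{(p'-p)^2}{p'(1-p')}\le3p\varepsilon^2 .$$
For a low item, the expected number of clicks is $p$ times the expected number of examinations.

Apply the chain rule with the other items fixed, and then use convexity to average over them. The divergence from the law of the observations given that $j$ is low to their law given that $j$ is high is at most $3\varepsilon^2\,\mathbb E[C_j\mid j\text{ low}]$.

For any nonnegative $Z$, we have $\mathbb E[Z\mid j\text{ low}]\le\mathbb EZ/(1-\theta)\le\frac87\mathbb EZ$. Pinsker's inequality therefore gives
$$\mathbb E[A_j\mid j\text{ high}]\le\frac87\,\mathbb EA_j+\varepsilon\sqrt{\frac{12}7\,\mathbb EC_j}.$$

Let $Q$ be the number of high items shown in a uniformly random round. Summing over $j$ and using Cauchy–Schwarz,
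$$\mathbb EQ\le\frac mL\Big(\frac{8K}7+\varepsilon\sqrt{\frac{12}7LVT}\Big)\le m\Big(\frac17+\frac{\sqrt{12/7}}{32}\Big)\le\frac{3m}{16}.$$
By Markov's inequality, $\Pr(Q>m/2)\le3/8$.

**Step 5: Conclusion.** A binomial distribution with integer mean has that mean as a median (Kaas and Buhrman, 1980). So at least $m$ items are high with probability at least $1/2$.

Hence, with probability at least $1/8$, at least $m$ items are high while at most $\lfloor m/2\rfloor$ of them are shown. On this event the regret of the round is at least $G$, by Step 3. It is nonnegative otherwise.

The regret averaged over the prior, and therefore the regret on some instance, is at least
$$\frac{TG}8\ge\frac{VT\varepsilon}{64\ln(2K)\log_2(2K)}\ge\frac{\min\{VT,\sqrt{LVT}\}}{2048\,\log_2^2(2K)} .\qquad∎$$
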